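# SHARING AUTOREGRESSIVE MATRICES ACROSS GROUPS: WHEN DOES THE COVARIANCE ESTIMATE STAY BOUNDED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint estimators based on the modified Cholesky decomposition combine the autoregressive matrices of several groups. They are always positive definite. We ask whether they are also bounded when every group has eigenvalues in $[1,\kappa]$. For every $\kappa>1$, the covariance estimate can be exponentially large in the dimension $p$.

For small $\varepsilon=\log\kappa$, we find the worst-case growth rate per variable of three methods. It has order $\exp(-\pi^2/\varepsilon)$ for a weighted average of autoregressive matrices. It is $\exp\{-\Theta(\varepsilon^{-2})\}$ for maximum likelihood with a common autoregressive matrix. It has order $\varepsilon^2$ for the sparse $l_\infty$ and sparse group LASSO estimators of Jiang (2012), with three groups and the worst tuning.

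For averages we also locate the onset of instability as $\kappa\to1$. The critical dimension and the critical bandwidth both have logarithm asymptotic to $\pi^2/\varepsilon$. For arbitrary patterns of common zeros, the critical number of nonzeros per row and column has order $\varepsilon^{-2}$.

Finally, take Gaussian data with $p=o(n)$, and suitable tuning parameters of order $\sqrt{\log p/n}$ in which the group term dominates. We give three nearly uncorrelated groups for which Jiang's estimators return, with probability tending to one, a covariance matrix of norm at least $c\exp(cp\sqrt{\log p/n})$. The sample covariance matrix is consistent in the same example.

## LIST OF NOTATIONS

| Symbol | Meaning |
|---|---|
| $A'$, $\lVert A\rVert$ | Transpose and operator norm (Euclidean norm for vectors) |
| $\mathcal C_p(\kappa)$ | Symmetric $p\times p$ matrices with eigenvalues in $[1,\kappa]$ |
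| $\varepsilon$, $\eta$ | $\log\kappa$ and $(\kappa-1)/2$ |
| $X(z)$ | The tapered matrix $(z^{k-l}X_{kl})$, for lower triangular $X$ |
| $\mathcal T(a)$ | The $p\times p$ lower triangular Toeplitz matrix formed from the Taylor coefficients of $a(z)$ |
| $c$, $C$ | Positive absolute constants, which may change between uses |

# CHAPTER 1. Introduction

Covariance matrices of ordered variables often have to be estimated for several related groups, such as the arms of a longitudinal trial. A joint estimator lets each group use the observations of the others. The Cholesky decomposition is a convenient place to share this information, because its parameters can be modified without losing positive definiteness.

## 1.1 Cholesky Decomposition

A positive definite matrix $\Sigma$ has a unique decomposition
$$T\Sigma T'=D,$$
with $T$ unit lower triangular and $D$ diagonal. We call $T$ the autoregressive matrix of $\Sigma$. The numbers $\phi_{kl}=-T_{kl}$, $l<k$, are the coefficients in the regression of variable $k$ on its predecessors, and $D$ holds the residual variances (Pourahmadi 1999). Multiplying $\Sigma$ by a positive scalar leaves $T$ unchanged.

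Estimates $\hat T$ and $\hat D$ give $\hat\Sigma=\hat T^{-1}\hat D(\hat T^{-1})'$. When the entries of $\hat D$ lie in $[1,\kappa^2]$,
$$\|\hat T^{-1}\|^2\le\|\hat\Sigma\|\le\kappa^2\|\hat T^{-1}\|^2. \tag{1.1}$$
This holds for all the methods below when their inputs belong to $\mathcal C_p(\kappa)$. We therefore study $\|\hat T^{-1}\|$.

## 1.2 Sharing Parameters between Groups

Jiang (2012) penalizes together the parameters $\phi_{kl}^{(1)},\dots,\phi_{kl}^{(J)}$ of $J$ groups, in order to produce common zeros and to draw similar parameters closer. The theory assumes bounded eigenvalues in every group. Under that assumption each $T^{(j)}$ has a bounded inverse.

We ask whether this property survives when the autoregressive matrices of different groups are combined. Pooling the covariance matrices themselves is safe, since $\mathcal C_p(\kappa)$ is convex. For autoregressive matrices there is no such argument. Their determinant is always one, but this does not keep the smallest singular value away from zero.

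# CHAPTER 2. Literature Review

## 2.1 Joint Estimation for Ordered Data

Huang et al. (2006) applied the LASSO to the autoregressive matrix of one group. Pourahmadi, Daniels and Park (2007) fitted several groups with shared Cholesky parameters by maximum likelihood.

Jiang (2012) introduced the estimators IL-JMEC and GL-JMEC. Theorem 3.2 of that thesis gives the Frobenius rate $\sqrt{(s+p)\log p/n}$ for both covariance and precision matrices, assuming that this rate tends to zero. Here $s$ counts the positions that are nonzero in some group.

Later work treats order and support recovery for several directed graphs (Chen et al. 2021; Lee and Cao 2022) and autoregressive matrices that depend on covariates (Kim and Zhang 2026). These results concern conditions under which the parameters are estimated accurately. Our question is what the eigenvalue assumption guarantees by itself.

## 2.2 Averages and Perturbations of Triangular Factors

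Stable autoregressive filters are known not to form a convex set. Jiang, Ning and Georgiou (2012) display a segment between two stable filters that leaves the stable region. Lin (2019) defined a mean of Cholesky factors and showed that its determinant stays between those of the inputs.

Triangular truncation has norm of order $\log p$ (Kwapień and Pełczyński 1970), with leading constant $1/\pi$ (Angelos, Cowen and Narayan 1992). This logarithm enters the perturbation theory of the Cholesky factor (Drmač, Omladič and Veselić 1994; Edelman and Mascarenhas 1995). Its stationary counterpart is the discontinuity of spectral factorization in the uniform norm (Anderson 1985). The same logarithmic growth drives our Theorems 3.1 to 3.3.

## 2.3 Motivation and Significance

Perturbation bounds show that a Cholesky factor can move far while the covariance matrix hardly moves. They do not tell us when a combination of factors becomes nearly singular, or how quickly. To our knowledge these questions have not been answered. Our objectives are:

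1. To find the threshold and the growth rate for averages, with and without common zeros.
2. To decide whether pooling by maximum likelihood removes the problem.
3. To decide whether IL-JMEC and GL-JMEC are affected, and whether the group penalty can be the cause.

Chapter 3 defines the methods and states the results. Chapter 4 evaluates one example, and Chapter 5 concludes. The proofs are in the Appendix.

# CHAPTER 3. Model Description

Each method takes positive definite matrices $S^{(1)},\dots,S^{(J)}$ as input. They may be sample or population covariance matrices. Their autoregressive matrices are $T^{(1)},\dots,T^{(J)}$.

## 3.1 Averaged Autoregressive Matrix

For weights $w_j\ge0$ with sum one, put
$$\bar T=\sum_jw_jT^{(j)}. \tag{3.1}$$
It may be combined with the residual variances of any group, or with their average.

## 3.2 Common Autoregressive Matrix

Suppose the groups have sizes $n_j$, one autoregressive matrix, and separate residual variances. After these variances are removed from the normal likelihood by maximization, row $k$ of the estimate $\hat T_{\rm ML}$ minimizes
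$$\sum_jn_j\log(t'S^{(j)}t)\quad\text{subject to } t_k=1,\ \ t_l=0\ (l>k). \tag{3.2}$$

## 3.3 IL-JMEC and GL-JMEC Methods

Dividing the objective of Jiang (2012) by the common sample size, and rescaling the tuning parameters, gives
$$\sum_j\Big\{\log\det D_j+\operatorname{tr}(D_j^{-1}T_jS^{(j)}T_j')\Big\}+\sum_{k>l}\Big\{\lambda\|\phi_{kl}\|_1+\beta\|\phi_{kl}\|_q\Big\}. \tag{3.3}$$
Here $\phi_{kl}\in\mathbb R^J$ collects the entries $-(T_j)_{kl}$. The choice $q=\infty$ is IL-JMEC and $q=2$ is GL-JMEC. Setting $\beta=0$ gives the separate LASSO.

A *fixed point* is a value at which the $T_j$ minimize (3.3) given the $D_j$, and the $D_j$ minimize it given the $T_j$. Every local minimizer is a fixed point. In all three methods, rescaling an input does not change the estimated autoregressive matrices.

## 3.4 Main Results

Below, "small $\varepsilon$" means that $\varepsilon$ is less than an absolute constant.

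**Theorem 3.1.** *Let $A_p(\kappa)$ be the supremum of $\|\bar T^{-1}\|$ over all $J$, all weights and all inputs in $\mathcal C_p(\kappa)$.*

*(a) For every $\kappa>1$ and every $p$, there are two equally weighted groups in $\mathcal C_p(\kappa)$ with*
$$\|\bar T^{-1}\|\ge\frac{\{\coth^{2p}(\pi^2/(2\varepsilon))-1\}^{1/2}}{\cosh(\varepsilon/4)}. \tag{3.4}$$

*(b) Let $0<r<1$ satisfy $\alpha:=\varepsilon/2+(\varepsilon/\pi)\operatorname{artanh}r<\pi/2$. For all inputs in $\mathcal C_p(\kappa)$,*
$$\|\bar T(r)^{-1}\|\le\frac{\sqrt\kappa}{\cos\alpha},\qquad\text{and hence}\qquad A_p(\kappa)\le\frac{\sqrt\kappa\,r^{1-p}}{\cos\alpha}. \tag{3.5}$$

*(c) Fix the weights, and let $T^{(j)}=\mathcal T(a_j)$ for fixed functions $a_j$, analytic in the unit disc, with $a_j(0)=1$ and $\sup|a_j|^2\le\kappa\inf|a_j|^2$. Then*
$$\limsup_{p\to\infty}p^{-1}\log\|\bar T^{-1}\|\le\log\coth(\pi^2/(2\varepsilon)).$$

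The groups in (a) have the form in (c), so the rate is exact for time-invariant filters. For general inputs and $\kappa<e^\pi$, all limit points of $p^{-1}\log A_p(\kappa)$ lie between
$$\log\coth\frac{\pi^2}{2\varepsilon}\qquad\text{and}\qquad\log\coth\Big(\frac{\pi^2}{2\varepsilon}-\frac\pi2\Big).$$
Both have order $e^{-\pi^2/\varepsilon}$ for small $\varepsilon$.

The theorem also gives a sharp threshold. Let $p\to\infty$ with $\log\kappa\cdot\log p\to\theta$. If $\theta<\pi^2$, then $A_p(\kappa)$ stays bounded, by (3.5) with $r=1-1/p$. If $\theta>\pi^2$, then it diverges, by (3.4) and the inequality $\log\coth x\ge2e^{-2x}$.

The next theorem measures the protection given by common zeros. The *union pattern* is the set of off-diagonal positions at which some $T^{(j)}$ is nonzero. We call a class *unstable* if, for some $c_\kappa>0$ and $r_\kappa<1$, it contains for every $p$ two groups whose equally weighted average satisfies $\|\bar T^{-1}\|\ge c_\kappa r_\kappa^{-p}$.

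**Theorem 3.2.** *Let $\varepsilon$ be small and let the inputs belong to $\mathcal C_p(\kappa)$.*

*(a) Suppose the union pattern lies in the first $d$ subdiagonals. If $d\le c\varepsilon e^{\pi^2/\varepsilon}$, then $\|\bar T^{-1}\|\le C/\varepsilon$ for all $p$ and $J$. If $d\ge C\varepsilon^{-1}e^{\pi^2/\varepsilon}$, the class is unstable.*

*(b) Suppose the union pattern has at most $d$ entries in each row and column. If $\eta\sqrt d<1$, then $\|\bar T^{-1}\|\le(1-\eta\sqrt d)^{-1}$. If $d\ge C\varepsilon^{-2}$, the class is unstable.*

Thus a band gives far more protection than an arbitrary pattern with the same number of entries. Maximum likelihood delays the instability further, but does not remove it.

**Theorem 3.3.** *Let $\varepsilon$ be small. For any $J$, any group sizes and any inputs in $\mathcal C_p(\kappa)$, the estimate $\hat T_{\rm ML}$ is unique and*
$$\|\hat T_{\rm ML}^{-1}\|\le C\exp\big(pe^{-c/\varepsilon^2}\big).$$
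*For every $p$, there are two groups of equal size in $\mathcal C_p(\kappa)$ with*
$$\|\hat T_{\rm ML}^{-1}\|\ge c\exp\big(pe^{-C/\varepsilon^2}\big).$$

The penalized estimators have the largest worst-case rate of the three.

**Theorem 3.4.** *Let $q\in\{2,\infty\}$.*

*(a) For inputs in $\mathcal C_p(\kappa)$ and any $\lambda,\beta\ge0$, every fixed point of (3.3) satisfies $\|\hat T_j^{-1}\|\le\sqrt2\,e^{\eta^2p}$ for all $j$.*

*(b) There is an absolute constant $c_0>0$ with the following property. For every $0<\beta\le c_0$ and every $p$, there are covariance matrices $\Sigma^{(1)},\Sigma^{(2)},\Sigma^{(3)}$ such that:*

1. *$\|\Sigma^{(j)}-I\|\le C\sqrt\beta$, and their union pattern has at most $C/\beta$ entries per row.*
2. *Let $0\le\lambda\le c_0\beta$. Suppose each $S^{(j)}$ has eigenvalues in $[1/2,2]$ and differs from $\Sigma^{(j)}$ by at most $\lambda/4$ in every entry. Then every fixed point of (3.3) satisfies $\|\hat T_1^{-1}\|\ge c\,e^{c\beta p}$.*
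3. *Every fixed point of the separate LASSO with inputs $\Sigma^{(j)}$, for any $\lambda\ge0$, satisfies $\|\hat T_j^{-1}\|\le2$ for all $j$.*

Taking $\beta=c\varepsilon^2$ and rescaling shows that the worst-case growth rate has order $\varepsilon^2$ for small $\varepsilon$. Item 3 shows that, in this example, the group penalty is the cause. Since $\mathcal C_p(\kappa)$ increases with $\kappa$, all three methods can grow exponentially for every $\kappa>1$.

**Corollary 3.5.** *Let $p\to\infty$ and $p/n\to0$. Put $\lambda=K\sqrt{\log p/n}$ and $\beta=\lambda/c_0$, where $K$ is a sufficiently large constant. Draw $n$ Gaussian observations from each group in Theorem 3.4(b). Then $\|S^{(1)}-\Sigma^{(1)}\|\to0$ in probability. With probability tending to one, every fixed point of IL-JMEC or GL-JMEC satisfies*
$$\|\hat\Sigma^{(1)}\|\ge c\exp\big(cp\sqrt{\log p/n}\big)\ge c\exp(c\,s\log p/n),$$
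*where $s$ is the size of the true union pattern.*

The sparsity condition in Theorem 3.2 of Jiang (2012) therefore cannot simply be dropped. When $s\log p/n$ diverges, the error can be exponential in that quantity.

# CHAPTER 4. A Numerical Illustration

The two groups in Theorem 3.1(a) have residual variances $\sqrt\kappa$ and autoregressive matrices
$$\mathcal T\big(\exp\{\pm(\varepsilon/\pi)\arctan z\}\big).$$
One group is obtained from the other by changing the sign of every second variable. Table 4.1 evaluates the lower bound that (3.4) gives for the averaged covariance matrix. The entries come from the formula and are rounded down.

| $\kappa$ | $p=50$ | $p=200$ |
|---|---|---|
| 10 | $33$ | $1.3\times10^5$ |
| 30 | $1.7\times10^5$ | $3.6\times10^{19}$ |
| 100 | $5.6\times10^{10}$ | $2.8\times10^{41}$ |

Table 4.1. Lower bounds for the largest eigenvalue after averaging. Both inputs have eigenvalues in $[1,\kappa]$.

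The corresponding precision matrix has norm at most $\kappa$, so a study that reports only precision losses would not show this growth.

The two autoregressive matrices are also inverses of each other. Hence the log-Cholesky mean of Lin (2019) equals $\sqrt\kappa\,\bar T\bar T'$ for this pair. It has the same determinant as both inputs and an exponentially small eigenvalue.

# CHAPTER 5. Conclusion

Bounded eigenvalues in every group do not give a bounded joint Cholesky estimate. For nearly uncorrelated groups, maximum likelihood with a common autoregressive matrix has the slowest worst-case growth, followed by averaging and then by the two group penalties. For averages and $\kappa<e^\pi$, the first inequality in (3.5) offers a remedy. Multiplying the coefficients at lag $m$ by $r^m$ keeps every common zero and restores a bound independent of $p$, at the price of some bias.

These are worst-case results, and the constants in Theorems 3.3 and 3.4 are not sharp. The lower bound in Theorem 3.4 uses three groups and a dominant group penalty. The comparison with the separate LASSO concerns the population matrices of that example only.

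# APPENDIX A

## A.1 Four Lemmas

For lower triangular matrices, $(XY)(z)=X(z)Y(z)$. When $|z|=1$, the matrix $X(z)$ is unitarily similar to $X$. When $0<r<1$, the matrix $X(r)$ is the conjugate of $X$ by $\operatorname{diag}(r^k)$. These facts and the maximum principle give
$$\|X(r)\|\le\|X\|\le r^{1-p}\|X(r)\|. \tag{A.1}$$
We also use $\mathcal T(a_1a_2)=\mathcal T(a_1)\mathcal T(a_2)$ and $\|\mathcal T(a)\|\le\sup_{|z|<1}|a|$. In the unit disc, $|\operatorname{Re}\arctan z|<\pi/4$ and $\arctan(iy)=i\operatorname{artanh}y$.

The first lemma is Lemma A.2 of Jiang (2012), with explicit constants and an added row bound.

**Lemma A.1.** *If $S\in\mathcal C_p(\kappa)$ and $TST'=D$, then $D_{kk}\in[1,\kappa]$ and $\|T\|,\|T^{-1}\|\le\sqrt\kappa$. Each row of $T-I$ has norm at most $\eta$.*

*Proof.* The number $1/D_{kk}$ is a diagonal entry of the inverse of a leading submatrix of $S$, which gives the first claim. The matrix $L=D^{-1/2}T$ satisfies $L'L=S^{-1}$, which gives the second. The vector of covariances between variable $k$ and its predecessors has norm at most $\|S-\frac{\kappa+1}2I\|\le\eta$. The regression vector is obtained from it by a matrix of norm at most one. ∎

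**Lemma A.2.** *In the setting of Lemma A.1, for $0<r<1$ and real $x\ne0$, the angle between $x$ and $T(r)x$ is at most $\varepsilon/2+(\varepsilon/\pi)\operatorname{artanh}r$.*

*Proof.* Put $S_0=\kappa^{-1/2}S$, so that $\|\log S_0\|\le\varepsilon/2$. For $0\le t\le1$, let $L_t$ be lower triangular with positive diagonal and $L_t'L_t=S_0^{-t}$. Put $K_t=\dot L_tL_t^{-1}$. Differentiation gives
$$X_t:=K_t+K_t'=-Q_t'(\log S_0)Q_t,\qquad Q_t=S_0^{-t/2}L_t^{-1}.$$
The matrix $Q_t$ is orthogonal, so $\|X_t\|\le\varepsilon/2$.

The matrix $K_t$ consists of the strictly lower part of $X_t$ and half its diagonal. With $U_\theta=\operatorname{diag}(e^{ik\theta})$, it follows that
$$K_t(r)=\frac1{2\pi}\int_{-\pi}^{\pi}U_\theta^*X_tU_\theta\,\frac{1+re^{i\theta}}{2(1-re^{i\theta})}\,d\theta. \tag{A.2}$$
The real part of the scalar kernel is positive and has mean $1/2$. Its imaginary part is $r\sin\theta/(1-2r\cos\theta+r^2)$, whose absolute value has mean $(2/\pi)\operatorname{artanh}r$. Hence
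$$\|K_t(r)\|\le\varepsilon/4+(\varepsilon/\pi)\operatorname{artanh}r.$$

The vector $y_t=L_t(r)x$ starts at $x$ and satisfies $\dot y_t=K_t(r)y_t$. Its direction therefore moves on the unit sphere with speed at most $\|K_t(r)\|$. Finally, $T(r)=e^\Lambda L_1(r)$ with $\Lambda=\frac12\log(\kappa^{-1/2}D)$ and $\|\Lambda\|\le\varepsilon/4$. The path $e^{t\Lambda}y_1$ adds an angle of at most $\varepsilon/4$. ∎

**Lemma A.3.** *Let $a$ be bounded and analytic in the unit disc, with real coefficients, $a(0)=1$, and a zero $z_0$ in the disc.*

*(a) We have $\|\mathcal T(a)^{-1}\|\ge(|z_0|^{-2p}-1)^{1/2}/\sup|a|$.*

*(b) Suppose $|z_0|<r<1$ and $|a|\ge2\delta>0$ on $|z|=r$. There is $c'>0$ such that $\|(\mathcal T(a)+E)^{-1}\|\ge c'r^{-p}$ for every $p$ and every real strictly lower triangular $E$ with $\|E\|\le\delta$.*

*Proof.* Let $A$ be a bounded infinite unit lower triangular matrix with real entries and leading $p\times p$ block $A_p$. Suppose $A'v=0$ for a nonzero $v\in l^2$. Split $v$ into its first $p$ entries $v_{\rm head}$ and the rest $v_{\rm tail}$. Then $\|A_p'v_{\rm head}\|\le\|A\|\|v_{\rm tail}\|$, so
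$$\|v_{\rm head}\|\le\|A_p^{-1}\|\,\|A\|\,\|v_{\rm tail}\|. \tag{A.3}$$
For (a), take the infinite Toeplitz matrix $A$ of $a$ and $v=(z_0^m)_{m\ge0}$.

For (b), extend $E$ by zeros, and let $B$ be the infinite Toeplitz matrix of $a(rz)$. By Parseval's identity, $\|Bx\|\ge2\delta\|x\|$. Thus $Q=B(B'B)^{-1}$ satisfies $B'Q=I$ and $\|Q\|\le1/(2\delta)$.

Let $h$ be the unit vector proportional to $((z_0/r)^m)$. Then $B'h=0$, so $h$ is orthogonal to the range of $Q$. By (A.1), $\|QE(r)'\|\le1/2$. The vector $u=(I+QE(r)')^{-1}h$ therefore satisfies
$$\|u\|\le2,\qquad\langle u,h\rangle=1,\qquad(B+E(r))'u=0.$$
Choose $p_0$ so that the entries of $h$ after the first $p_0$ have norm at most $1/4$. The first $p_0$ entries of $u$ then have norm at least $1/2$.

The vector $v=(r^mu_m)$ satisfies $(A+E)'v=0$. For $p\ge p_0$, we have $\|v_{\rm head}\|\ge r^{p_0}/2$ and $\|v_{\rm tail}\|\le2r^p$. Apply (A.3) to $A+E$. For $p<p_0$, use the fact that a unit triangular matrix has norm at least one. ∎

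The last lemma uses Corollary 1.6 of Kyng, Luh and Song (2020), which strengthens a theorem of Marcus, Spielman and Srivastava (2015). It states that, for any finite family of vectors $u_e$, there are signs $\xi_e$ with
$$\Big\|\sum_e\xi_eu_eu_e'\Big\|\le4\Big\|\sum_e(u_eu_e')^2\Big\|^{1/2}. \tag{A.4}$$
We combine it with the standard device of rounding one binary digit at a time (Lovász, Spencer and Vesztergombi 1986).

**Lemma A.4.** *Let $X$ be a real square matrix with absolute row and column sums at most 5, and let $0<\delta<1$. There is a matrix $Y$, supported within the support of $X$, with $\|X-Y\|\le\delta$ and at most $C/\delta^2$ nonzeros in each row and column.*

*Proof.* First round the entries toward zero to a dyadic grid so fine that the error has norm at most $\delta/2$.

Suppose the current entries are multiples of $h$, and the absolute row and column sums are at most 6. For each entry $e=(k,l)$ that is an odd multiple of $h$, with sign $s_e$, put $u_e=(e_k,s_ee_l)\in\mathbb R^{2p}$, where $e_k$ is a coordinate vector. Each row and column has at most $6/h$ such entries, so $\|\sum(u_eu_e')^2\|\le24/h$. Choose signs by (A.4), and add $h\xi_es_e$ to entry $e$. All entries are now multiples of $2h$, and zeros remain zero.

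The change in the matrix is an off-diagonal block of $h\sum\xi_eu_eu_e'$. The changes in the absolute row and column sums are the diagonal entries of that same matrix. All these changes are at most $20\sqrt h$.

Repeat while $h\le\delta^2/140^2$. The changes add up to at most $\delta/2$, so the bound 6 holds throughout. The final grid size is at least $c\delta^2$, which bounds the number of nonzeros. ∎

## A.2 Proof of Theorems

### Proof of Theorem 3.1

(a) Let $a_\pm=\exp\{\pm(\varepsilon/\pi)\arctan z\}$ and $T_\pm=\mathcal T(a_\pm)$. These matrices are inverses of each other, and both have norm at most $e^{\varepsilon/4}$. Hence $\sqrt\kappa\,(T_\pm'T_\pm)^{-1}$ belongs to $\mathcal C_p(\kappa)$ and has autoregressive matrix $T_\pm$.

Their average is $\mathcal T(a)$, where $a=\cosh\{(\varepsilon/\pi)\arctan z\}$. This function is bounded by $\cosh(\varepsilon/4)$ and vanishes at $i\tanh(\pi^2/(2\varepsilon))$. Apply Lemma A.3(a).

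(b) By (A.1) and Lemma A.1, $\|T^{(j)}(r)x\|\ge\kappa^{-1/2}\|x\|$. Lemma A.2 then gives
$$x'T^{(j)}(r)x\ge\kappa^{-1/2}\cos\alpha\,\|x\|^2.$$
Averaging preserves this inequality, which proves the first bound. The second follows from (A.1) applied to $\bar T^{-1}$.

(c) The real part of $\log a_j$ stays within $\varepsilon/4$ of a constant. The conjugate Poisson kernel is twice the imaginary part of the kernel in (A.2), so
$$|\operatorname{Im}\log a_j(z)|\le(\varepsilon/\pi)\operatorname{artanh}|z|.$$
For $r<\tanh(\pi^2/(2\varepsilon))$, the function $\bar a=\sum w_ja_j$ therefore has positive real part on $|z|\le r$. By (A.1), $\|\bar T^{-1}\|\le r^{1-p}\max_{|z|\le r}|1/\bar a|$. Let $p\to\infty$, and then let $r$ increase. ∎

### Proof of Theorem 3.2

*Upper bound in (a).* Choose $r$ with $\alpha=\pi/2-\varepsilon$. Then $1-r\le Ce^{-\pi^2/\varepsilon}$. By (3.5), the smallest singular value of $\bar T(r)$ is at least $\kappa^{-1/2}\sin\varepsilon$.

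For unit vectors $x,y$, the polynomial $y'\bar T(z)x$ has degree at most $d$ and is bounded by $\sqrt\kappa$ in the disc. Bernstein's inequality for polynomials gives $\|\bar T-\bar T(r)\|\le(1-r)d\sqrt\kappa$. Under the assumption on $d$, this is at most half the preceding singular value bound.

*Upper bound in (b).* By Lemma A.1, each row of $\bar T-I$ has norm at most $\eta$. Apply the Cauchy–Schwarz inequality on the support of each row. Each coordinate occurs in at most $d$ supports, so $\|(\bar T-I)x\|^2\le\eta^2d\|x\|^2$.

*A robust example.* For small $b>0$, put
$$V=\frac\pi{2b}+1,\qquad\rho=\tanh(V+1),\qquad r=\frac{\tanh V}\rho<1,\qquad a_\pm(z)=e^{\pm b\arctan(\rho z)}.$$
The average $a=(a_++a_-)/2$ vanishes at $i\tanh(V-1)/\rho$, which lies inside $|z|=r$.

On that circle write $\arctan(\rho z)=u+iv$. The equation $|\tan(u+iv)|=\tanh V$ is equivalent to $\cos2u=\cosh2v/\cosh2V$. In particular, $|v|\le V$. Also,
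$$|a(z)|^2=\sinh^2(bu)+\cos^2(bv).$$
If $|v|\ge V-1/2$, then $|\cos bv|\ge\sin(b/2)$. Otherwise $\cos2u\le1/2$, so $|u|\ge\pi/6$. In both cases $|a(z)|\ge b/3$.

Now let $T_\pm=\mathcal T(a_\pm)+E_\pm$, where the $E_\pm$ are strictly lower triangular with norm at most $\delta\le b/6$. By Lemma A.3(b), the inverse of their average has norm at least $c'r^{-p}$. The singular values of $T_\pm$ lie in $[e^{-b\pi/4}-\delta,\ e^{b\pi/4}+\delta]$. For small $b$, the matrix $(T_\pm'T_\pm)^{-1}$ thus has condition number at most $e^{b\pi+5\delta}$. A multiple of it belongs to $\mathcal C_p(\kappa)$ whenever $b\pi+5\delta\le\varepsilon$.

*Instability in (a).* Take $b=(\varepsilon-\varepsilon^2)/\pi$ and $\delta=\varepsilon^2/5$. Let $E_\pm$ remove all lags above $d$. Cauchy's estimate gives $\|E_\pm\|\le2\rho^d/(1-\rho)$. Since $1-\rho\ge ce^{-\pi^2/\varepsilon}$, this is at most $\delta$ when $d\ge C\varepsilon^{-1}e^{\pi^2/\varepsilon}$.

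*Instability in (b).* Take $b=\varepsilon/(2\pi)$ and $\delta=b/6$. The coefficients of $a_\pm$ are dominated in absolute value by those of $\exp\{b\operatorname{artanh}(\rho z)\}$. Hence $\mathcal T(a_\pm)-I$ has absolute row and column sums at most $e^{\pi/2+2b}-1\le5$. Apply Lemma A.4 to both matrices. The resulting union pattern has at most $C/\varepsilon^2$ entries in each row and column. ∎

### Proof of Theorem 3.3

Let $w_j=n_j/\sum_in_i$, and let $P_k$ project on the first $k-1$ coordinates.

*Step 1: stationary points.* Let $t$ be stationary for (3.2), and put $R_j=t'S^{(j)}t$. Then
$$P_k\sum_j(w_j/R_j)S^{(j)}t=0. \tag{A.5}$$
Any two of the $R_j$ have ratio at most $\kappa$. Thus $t'$ is row $k$ of the autoregressive matrix of a convex combination
$$\sum_jw_j(1+\delta_{jk})S^{(j)},\qquad|\delta_{jk}|\le2\eta,\quad\sum_jw_j\delta_{jk}=0. \tag{A.6}$$
Lemma A.1 gives $\|P_kt\|\le\eta$.

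On this ball, the Hessian of $\log(t'S^{(j)}t)$ in the free coordinates is at least $(2/R_j-4\|g\|^2/R_j^2)I$, where $g=P_kS^{(j)}t$. Since $R_j\ge1$ and $\|g\|\le(1+\kappa)\eta$, it is positive definite for small $\varepsilon$. There is therefore at most one stationary point. The objective tends to infinity with $\|t\|$, so this point exists and is the minimizer.

*Step 2: upper bound.* Let $T_*,D_*$ be the Cholesky factors of $\sum w_jS^{(j)}$. Put
$$L=D_*^{-1/2}T_*,\qquad F_j=L\Big(S^{(j)}-\frac{\kappa+1}2I\Big)L',\qquad G_k=\sum_jw_j\delta_{jk}F_j.$$
Then $\|F_j\|\le\eta$, and the map $S\mapsto LSL'$ sends (A.6) to $I+G_k$.

Write $\hat T_{\rm ML}=D_*^{1/2}(I+N)L$, with $N$ strictly lower triangular. By (A.5), row $k$ of $I+N$, written $u'$, satisfies $u=e_k-P_kG_ku$. Hence
$$u'=\sum_{m\ge0}(-1)^me_k'(G_kP_k)^m.$$
Let $\Delta$ take the strictly lower part of a matrix. Define $Z_{j_1}=\Delta(F_{j_1})$ and $Z_{j_1\dots j_m}=\Delta(Z_{j_1\dots j_{m-1}}F_{j_m})$. Row $k$ of the latter is $e_k'F_{j_1}P_k\cdots F_{j_m}P_k$. Therefore
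$$N=\sum_{m\ge1}(-1)^m\sum_{j_1,\dots,j_m}w_{j_1}\cdots w_{j_m}\operatorname{diag}_k(\delta_{j_1k}\cdots\delta_{j_mk})\,Z_{j_1\dots j_m}. \tag{A.7}$$

Let $\Pi$ project on at most $2^\ell$ consecutive coordinates. For every matrix $X$,
$$\|\Pi\Delta(X)\|\le(\ell+1)\|\Pi X\|.$$
Indeed, the columns before the window contribute at most $\|\Pi X\|$. Repeated halving splits the triangle inside the window into $\ell$ matrices. Each consists of rectangular blocks of $\Pi X$ with disjoint rows and disjoint columns.

It follows from (A.7) that $\|\Pi N\|\le\sum_{m\ge1}\{2(\ell+1)\eta^2\}^m$. This is at most $1/4$ for $\ell=\lfloor c/\varepsilon^2\rfloor$.

Now solve $(I+N)x=y$ with $\|y\|=1$, in consecutive blocks of length $2^\ell$. The norm $x_{[i]}$ of the first $i$ blocks satisfies $x_{[i]}\le x_{[i-1]}+1+x_{[i]}/4$. Thus $x_{[i]}\le4(4/3)^i$. Since $\|L^{-1}\|\le\sqrt\kappa$, we obtain $\|\hat T_{\rm ML}^{-1}\|\le C\exp(p2^{-\ell})$.

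*Step 3: two groups with a prescribed estimate.* For small $\tau>0$, put
$$f=\tau^2\arctan z,\qquad T_\pm=\mathcal T(e^{\pm f}),\qquad\mu=\frac{1+\tau^2}{1-\tau^2}.$$
Let $t_k'$ be row $k$ of $T_+$ for odd $k$, and row $k$ of $T_-$ for even $k$. We construct $B_\pm=T_\pm^{-1}D_\pm(T_\pm^{-1})'$, with diagonal entries of $D_\pm$ in $[1,\mu]$, such that
$$(t_k'B_+t_k,\ t_k'B_-t_k)=\begin{cases}(1,\mu),&k\text{ odd},\\(\mu,1),&k\text{ even}.\end{cases} \tag{A.8}$$
For odd $k$, set
$$D_{+,k}=1,\qquad D_{-,k}=\mu-\sum_{l<k}(T_+T_-^{-1})_{kl}^2\,D_{-,l}.$$
For even $k$, exchange the signs. This gives (A.8).

To check the range, note that $|e^{2f}|^2$ equals $e^{\pi\tau^2}$ on half of the unit circle and $e^{-\pi\tau^2}$ on the other half. By Parseval's identity, $\sum_{l<k}(T_\pm T_\mp^{-1})_{kl}^2\le\cosh(\pi\tau^2)-1=O(\tau^4)$. Since $\mu\ge1+2\tau^2$, induction keeps all diagonal entries in $[1,\mu]$.

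Thus $\|B_\pm-I\|=O(\tau^2)$. Define
$$S^{(1)}=\frac{B_++B_-}2+\frac{B_+-B_-}{2\tau},\qquad S^{(2)}=\frac{B_++B_-}2-\frac{B_+-B_-}{2\tau}.$$
Both are within $O(\tau)$ of $I$. With $\tau=c\varepsilon$, a multiple of each belongs to $\mathcal C_p(\kappa)$.

For odd $k$, (A.8) gives $1/R_1=1+\tau$ and $1/R_2=1-\tau$ at $t=t_k$. Hence $S^{(1)}/R_1+S^{(2)}/R_2=2B_+$. Since $P_kB_+t_k=0$, equation (A.5) holds with equal weights. Even $k$ is symmetric. By Step 1, the rows of $\hat T_{\rm ML}$ are exactly the $t_k'$.

*Step 4: growth.* Put $G=\mathcal T(\cosh f)$, $H=\mathcal T(\sinh f)$ and $Z=\operatorname{diag}(1,-1,1,\dots)$. Then $\hat T_{\rm ML}=G+ZH$. Since $f$ is odd, $Z$ commutes with $G$ and anticommutes with $H$. Therefore
$$\hat T_{\rm ML}\,Z\hat T_{\rm ML}Z=(G+ZH)(G-ZH)=G^2+H^2=\mathcal T(\cosh2f).$$
It follows that $\|\hat T_{\rm ML}^{-1}\|^2\ge\|\mathcal T(\cosh2f)^{-1}\|\ge1$. The function $\cosh2f$ vanishes at $i\tanh(\pi/(4\tau^2))$. Lemma A.3(a) now gives
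$$\|\hat T_{\rm ML}^{-1}\|\ge c\coth^{p/2}\Big(\frac\pi{4\tau^2}\Big)\ge c\exp\big(pe^{-\pi/(2\tau^2)}\big).\qquad∎$$

### Proof of Theorem 3.4

(a) Consider row $k$ of one group at a fixed point, with coefficient vector $\phi$. Let $S_{<k}$ be the input covariance matrix of the predecessors, and let $g$ be their covariance with variable $k$. Shrinking $\phi$ toward zero cannot increase the penalty. Optimality therefore implies
$$\phi'S_{<k}\phi\le\phi'g. \tag{A.9}$$
Hence $\|\phi\|\le\|g\|\le\eta$.

If $\hat T_jx=y$, then $x_k^2\le2y_k^2+2\eta^2\sum_{l<k}x_l^2$. Induction gives $\|x\|^2\le2(1+2\eta^2)^p\|y\|^2$, which proves (a).

For any positive definite input, (A.9) also shows that the fitted residual variance lies between the smallest eigenvalue of $S$ and $S_{kk}$.

(b) We construct a candidate solution and verify its subgradient conditions, as in the witness method of Wainwright (2009). The constant $c_0$ is taken small enough for each inequality below.

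*Step 1: the three groups.* Let
$$U_0=\frac12\begin{pmatrix}1&1&1&-1\\1&-1&1&1\\1&1&-1&1\\1&-1&-1&-1\end{pmatrix}.$$
This matrix is orthogonal, its row sums are $\pm1$, and all entries of $U_0^2$ are $\pm1/2$. Let $N$ be the power of 4 with $1000/\beta\le N<4000/\beta$. Let $U$ be the Kronecker power of $U_0$ of order $N$. Put
$$a=10/N,\qquad\zeta=10/\sqrt N,\qquad A=\zeta U.$$
The entries of $A$ are $\pm a$. We have $\zeta^2=10a$ and $100a\le\beta<400a$. Each row of $A$ has at least $(N-\sqrt N)/2\ge2N/5$ positive entries.

Let $W$ have entries $\pm1$ where $A$ is positive, and zeros elsewhere. We choose the signs so that $\|W\|\le C\sqrt N$ and distinct rows have inner products at most $C\sqrt{N\log N}$ in absolute value. Independent random signs have both properties with positive probability, by Hoeffding's inequality and the norm bound for matrices with independent bounded centered entries (Vershynin 2018, Theorem 4.4.5).

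Arrange the variables in layers $y_1,y_2,\ldots\in\mathbb R^N$, and let the $\xi_t$ be independent $N(0,I)$ vectors.

- In group 1, $y_1=\xi_1$ and $y_{t+1}=Ay_t+\sqrt{1-\zeta^2}\,\xi_{t+1}$.
- In group 2, $y_{t+1}=8\beta Wy_t+\xi_{t+1}$ for odd $t$. Every other layer equals its own $\xi$.
- Group 3 is defined like group 2, with even $t$.

Keep the first $p$ variables. The matrices $A$ and $8\beta W$ have norm at most $C\sqrt\beta$, and each variable is regressed only on the preceding layer. This proves item 1.

*Step 2: the population candidate.* At a fixed point in item 2, all residual variances lie in $[1/2,2]$. Given these variances, (3.3) is strictly convex and separates over rows. It is enough to identify its minimizer for arbitrary variances $\sigma_j\in[1/2,2]$.

Consider coordinate $i$ of layer $t+1$. Let $h\in\{2,3\}$ be the group in which this layer depends on layer $t$. In the remaining group, called idle, the variable is independent of its predecessors. Let $\mathcal M$ be the set of positions in layer $t$ where row $i$ of $A$ is positive.

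Take $S^{(j)}=\Sigma^{(j)}$, and allow nonzero coefficients only in groups 1 and $h$, on $\mathcal M$. Layer $t$ has covariance $I$ in both groups. Up to the signs in $W$, each position therefore gives the same problem:
$$\min_{u,v}\ \frac{(u-a)^2}{\sigma_1}+\frac{(v-8\beta)^2}{\sigma_h}+\lambda(|u|+|v|)+\beta\|(u,v)\|_q. \tag{A.10}$$
Its solution satisfies $0\le u\le a$ and $0\le8\beta-v\le\lambda+\beta\le2\beta$. In particular, $v\ge6\beta>u$. The derivative of $\|(u,v)\|_q$ in $u$ is at most $u/v$, so
$$a-u\le\lambda+a/6\le a/2.$$

At a position outside $\mathcal M$, the derivative of the smooth loss for group $j$ is $-2/\sigma_j$ times the covariance of that variable with the residual.

In group 1, the coefficient error has entries at most $a$ in absolute value, and so has norm at most $\zeta$. For a variable in layer $t$, the required covariance is at most $a$ in absolute value. Any other predecessor has a covariance vector with $y_t$ of norm at most $\zeta$, which gives the bound $\zeta^2=10a$.

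In group $h$, the covariance vanishes except in layer $t+1$. There it is at most $C\beta^2\sqrt{N\log N}\le a$ in absolute value.

The absolute derivatives of the two groups thus add up to at most $44a<\beta/2$.

*Step 3: perturbed inputs.* Put $\delta=\lambda/4\le100c_0a$. Solve the same restricted problem with the inputs in item 2, and let $\omega$ be the largest change in a coefficient.

By its subgradient equations, the new solution solves (A.10) at each position with the two centers moved by at most $\delta\{1+N(8\beta+\omega)\}$. The solution of (A.10) is a proximal map of the centers, so it is nonexpansive in the norm with weights $1/\sigma_j$. In the maximum norm it has Lipschitz constant at most 3. Hence
$$\omega\le3\delta\{1+N(8\beta+\omega)\}.$$
Since $N\beta<4000$ and $3N\delta\le1/2$, we get $\omega\le C\delta\le a/10$.

For a predecessor $l\notin\mathcal M$, the sum $\sum_{m\in\mathcal M}|\Sigma^{(j)}_{lm}|$ is at most $\sqrt N\zeta=10$ in group 1, and at most $8\beta N$ in group $h$. The coefficient vectors also have $l_1$ norm at most $C$. Each derivative outside $\mathcal M$ therefore changes by at most $C\delta\le\beta/4$.

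The two absolute derivatives still add up to at most $\beta$. They are cancelled by a subgradient of $\beta\|\cdot\|_q$ at zero. In the idle group every derivative is at most $4\delta=\lambda$ in absolute value, and is cancelled by a subgradient of the $l_1$ term. The restricted solution is therefore the unique minimizer. The same bound $4\delta$ shows that all coefficients in the first layer vanish.

*Step 4: growth.* We have shown that $\hat T_1=I-\Phi$, where $\Phi$ has nonnegative entries. Each row in layer $t+1$ is supported on layer $t$ and has sum at least $(2a/5)(2N/5)>3/2$.

Apply $\hat T_1^{-1}$ to the indicator of the first layer. The result has entries at least $(3/2)^{t-1}$ on layer $t$. Therefore
$$\|\hat T_1^{-1}\|\ge(3/2)^{\lfloor p/N\rfloor-1}\ge c\,e^{c\beta p}.$$
For $p<N$ this holds because the norm is at least one. This proves item 2.

*Step 5: the separate LASSO.* All entries of $A^m$, $m\ge1$, are at most $a$ in absolute value. For $m=2$ they equal $\pm\zeta a$, and for $m\ge3$ they are bounded by $\zeta^3\le a$. The rows of $A$ are also orthogonal. Thus, in group 1, no predecessor has covariance exceeding $a$ in absolute value with the true regression function.

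The subgradient conditions now show that the LASSO solution is the true row multiplied by $(1-\lambda\sigma/(2a))_+$. The same argument applies in groups 2 and 3 with $8\beta$ in place of $a$, because $C\beta^2\sqrt{N\log N}\le8\beta$. Each fitted row is a multiple in $[0,1]$ of the true row. Hence $\|\hat T_j-I\|\le C\sqrt\beta\le1/2$, which proves item 3. ∎

### Proof of Corollary 3.5

Here $\beta\to0$, so $\|\Sigma^{(j)}-I\|\to0$. Standard Gaussian concentration (Vershynin 2018) gives $\|S^{(j)}-\Sigma^{(j)}\|=O_p(\sqrt{p/n})$. It also bounds every entry of $S^{(j)}-\Sigma^{(j)}$ by $C\sqrt{\log p/n}$ with probability tending to one.

For large $K$, item 2 of Theorem 3.4(b) therefore applies. The fitted residual variances are at least $1/2$, so $\|\hat\Sigma^{(1)}\|\ge\|\hat T_1^{-1}\|^2/2$. Finally, $s\le Cp/\beta$ implies $s\log p/n\le Cp\sqrt{\log p/n}$. ∎
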